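# A Crowd Can Audit Itself: Non-Myopic Influence Limiting for Mobile Sensors with Near-Optimal Start-Up Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In each of $T$ periods, a center builds a pollution map from $n$ crowd sensors, most of which may be malicious, and then receives one trusted measurement. Influence limiters bound only the immediate effect of each report. We bound the error of the published maps, by letting sensors audit one another.

We assume that honest sensors take unbiased measurements at fresh random locations that attackers cannot foresee. The field may change arbitrarily within a bounded, possibly non-convex class in $\mathbb R^D$, which is available through a least-squares black box. If $2k$ sensors are honest, our system attains the standard error bound for least squares on $k$ honest reports, up to an average excess of $\tilde O\big(\sqrt{n(k+D)/(k^2T)}\big)$. It uses $n$ queries and $n$ convex programs per period.

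When a quarter of the sensors are honest and $D\ge n$, the excess is therefore $\varepsilon$ after $\tilde O(D/(n\varepsilon^2))$ periods. For small $\varepsilon$ with $\varepsilon n\gg\ln D$, this is optimal up to logarithmic factors unless $e^{\Omega(\varepsilon n)}$ queries are made. For unlimited queries, squared error and an honest minority with identically distributed reports, we determine the minimax regret against arbitrary black-box models up to a constant factor.

**Keywords:** Reputation Systems; Community Sensing; Online Learning; Query Complexity

## 1. INTRODUCTION

A city can afford few reference instruments, while its residents can carry thousands of cheap ones. Radanovic and Faltings [14] studied how to combine the two when some owners lie. In their scenario, a center feeds crowd reports to a black-box pollution model and publishes a map. A trusted measurement then ends the period and is used to update reputations.

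Their Community Sensing Influence Limiter (CSIL) makes linearly many model queries and bounds each sensor's *myopic* impact, the change in score at the moment its report is fused. Their experiments measure a more important quantity: the regret of the published map against the map of the honest sensors alone. A myopic bound does not control this regret, as Section 3.1 shows.

The difficulty is that there is almost nothing to check a report against. Suppose there are $D$ sites, with $D$ much larger than $n$. A given sensor meets the trusted one once in $D$ periods. Old measurements are useless, because the field changes. Most sites are not visited at all in a period, so the map must come from the model, whose input the attacker can poison.

Crowd sensors, however, meet each other $n$ times as often as they meet the trusted sensor. Our main contribution is a reputation system that exploits these encounters without knowing which party, if either, is honest. We call it the *Peer-Audited Influence Limiter* (PAIL). For mobile honest sensors, as defined in Section 2, we prove the following.

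- **An efficient guarantee (Theorem 1).** If the field lies in the model class, PAIL approaches the error bound of the honest-only least-squares fit. Attackers may form a large majority, collude, know the field, see all earlier reports, and forge values and locations.
- **A matching lower bound (Theorem 2).** In the range of parameters given in the abstract, $D/(n\varepsilon^2)$ periods are necessary as well as sufficient, up to logarithmic factors, unless the number of queries is exponential. This is the time in which a sensor meets $1/\varepsilon^2$ others.
- **The power of unlimited queries (Theorems 3 and 4).** Let $h\le n/2$ sensors be honest, with identically distributed reports, and let the benchmark be any model applied to $k$ of them. For large $T$, the minimax total regret under squared error is $\Theta\big(\frac{h+1}{h-k+1}\ln\frac nh\big)$.

## 2. PRELIMINARIES

### 2.1 Sensors

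In each period, the crowd sensors $1,\dots,n$ report in this order. The center then publishes a map $P_t$, and the trusted sensor $n+1$ reports. A fixed, unknown set $H$ of $h$ crowd sensors is honest.

A report consists of a location $x$ and a value $y\in[-1,1]$. Let $\psi(x)\in\mathbb R^D$ list functions that are orthonormal under the distribution of honest locations, with $\|\psi(x)\|^2\le D$. In the *site model*, there are $D$ equally likely sites and $\psi(x)=\sqrt D\,e_x$. A Fourier basis gives an example on a continuous area.

A vector $f\in\mathbb R^D$ represents the map $f(x)=\langle f,\psi(x)\rangle$. Thus $\|f-f'\|^2$ is the mean squared difference between two maps. We encode a report as $\phi=y\,\psi(x)$, so that $\|\phi\|^2\le D$.

The true field $c_t$ is chosen at the start of period $t$ and may depend on the whole history. For every honest or trusted sensor $j$, we assume

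$$\mathbb E[\phi_{t,j}\mid\text{past}]=c_t,\qquad \operatorname{Cov}(\phi_{t,j}\mid\text{past})\preceq I. \tag{1}$$

Here "past" includes $c_t$ and everything that precedes the report. Condition (1) holds for an unbiased measurement at a fresh random location.

**Strategy space.** Malicious sensors may report any vectors with $\|\phi\|^2\le D$. They may use $H$, $c_t$, the center's state and all earlier reports, including those of the current period. Their strategies need not be myopic.

### 2.2 Pollution Model

The model is a closed subset $\mathcal F$ of the unit ball of $\mathbb R^D$, for example the fields that a dispersion simulator can produce. Except in Section 5, we assume $c_t\in\mathcal F$. The center accesses $\mathcal F$ only through *queries* to a least-squares routine $\Pi$, which returns a point of $\mathcal F$ nearest to its input.

If $f=\Pi(m)$ and $c\in\mathcal F$, then expanding $\|f-m\|^2\le\|c-m\|^2$ gives

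$$\langle m-c,\,f-c\rangle\ge\tfrac12\|f-c\|^2. \tag{2}$$

### 2.3 Evaluating Maps

The error of a map $P$ in period $t$ is $\|P-c_t\|^2$. Let $A$ be the set of the first $k$ honest sensors, and let $\bar\phi_t$ be their mean report. By (2), the honest-only map $\Pi(\bar\phi_t)$ has error at most

$$\xi_t=\max_{f\in\mathcal F}\big[\,4\langle\bar\phi_t-c_t,f-c_t\rangle-\|f-c_t\|^2\big]\ \ge 0 .$$

This is the usual offset bound for least squares [12], and it is our benchmark. If $\mathcal F$ is finite and its maps take values in $[-1,1]$, then

$$\mathbb E\,\xi_t\le 16\ln|\mathcal F|/k, \tag{3}$$

however large $D$ is. To see this, fix $f$. For an honest report $\phi$, the variable $Z=4\langle\phi-c_t,f-c_t\rangle$ has conditional mean zero, conditional variance at most $16\|f-c_t\|^2$, and $|Z|\le16$. Hence $\mathbb E[e^{Z/16}\mid\text{past}]\le e^{\|f-c_t\|^2/16}$. Multiplying over $A$ and summing over $f$ gives $\mathbb E\,e^{k\xi_t/16}\le|\mathcal F|$, and Jensen's inequality gives (3).

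## 3. RELATED WORK

Several methods use trusted data against a dishonest majority. Charikar, Steinhardt and Valiant [2] treat a single estimation task. Under a covariance bound, their error does not vanish as the crowd grows. Other methods weight sources by comparing them with a reference sample from a fixed distribution [11, 15]. In our setting, every period has a new distribution, from which each sensor draws once.

Steinhardt, Valiant and Charikar [17] use a semidefinite program to exploit agreement among mostly adversarial raters, so that the manager needs few ratings of her own. This is the closest precedent for peer auditing. They identify highly rated items from direct ratings of those items. When $D\gg n$, almost all of our items, the pairs of a site and a period, receive no rating.

### 3.1 The Influence Limiter

CSIL adapts the influence limiter of Resnick and Sami [16]. It accepts a report with probability $\rho/(1+\rho)$, where $\rho$ is the sensor's reputation. It then multiplies $\rho$ by $1+\text{score}/2$, where the score is the report's normalized marginal improvement of the map.

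**Proposition 1.** *There is an instance with two honest sensors and one malicious sensor in which the honest-only map is exact, but the expected total error of CSIL is at least $(1/36-o(1))T$. The arrival order may be uniformly random, or the malicious sensor may come first.*

*Proof.* Take one site and $c_t=\pm1$. The model averages the accepted values, and returns $0$ if there are none. Honest and trusted sensors report $c_t$, and the malicious sensor reports $c_t/2$. Scores are reductions in squared error, divided by $4$.

The malicious sensor scores $3/16$ when it arrives first, and at least $-1/64$ otherwise. Since $\frac13\ln\frac{35}{32}+\frac23\ln\frac{127}{128}>0$, its reputation tends to infinity almost surely, and its acceptance probability tends to one. Whenever it is accepted, the error is at least $1/36$. □

### 3.2 Collaborative Learning

Christiano [4] uses specialists [6], which are experts that may abstain, so that an unknown honest group can pool its experience. Section 5 builds directly on this idea. He observes that sharing trust across many parallel learning problems makes his method exponential, and asks for an efficient one. Our periods are parallel problems of a stochastic kind.

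In earlier work [3], he learns trust with semidefinite matrices in order to accept or reject pairwise interactions. We also use a trust matrix, which we update by matrix multiplicative weights [1, 9, 18].

Two ingredients are new here. The first is a linear audit which, by (2), certifies the output of a non-convex black box. The second is a combination of constraints and debts that keeps honest audits usable while capping the harm from forged ones.

## 4. PEER-AUDITED INFLUENCE LIMITER

The center knows $T$ and an integer $k\ge1$ with $2k\le h$. Each sensor $j$ has two roles: *supplier*, with index $j$, and *auditor*, with index $n+j$. Reputations form a positive definite matrix $X$ of order $2n$. The ratio $X_{i,n+j}/X_{n+j,n+j}$ represents the trust in supplier $i$ on the hypothesis that auditor $j$ is honest.

Before sensor $j$ reports, the center builds a map under that hypothesis. The report of $j$ then audits this map. The trusted sensor serves only to choose among the resulting $n$ maps.

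Set

$$\lambda=\ln(6nT),\quad B=k+4\sqrt{kD\lambda},\quad W=\frac{nB^2}{k},\quad \eta=\frac1{20\sqrt{TW}},\quad q_0=5TB^2 .$$

Let $\Delta(Y,X)=\operatorname{tr}(Y\ln Y-Y\ln X-Y+X)$. We omit the period index where it is clear. Let $\mathcal K_{t,j}$ be the convex set of matrices $Y\succeq0$ with

$$\sum_{i,i'<j}Y_{ii'}\langle\phi_i,\phi_{i'}\rangle\le B^2,\qquad \Big\|\sum_{i<j}Y_{i,n+j}\,\phi_i\Big\|\le B\,Y_{n+j,n+j}. \tag{4}$$

**Algorithm 1 (PAIL).** Start with $X=(k/n)I$, debts $d_j=0$ and weights $w_j=1$. In each period, perform steps 1–5 for $j=1,\dots,n$, writing $e=e_{n+j}$.

1. Replace $X$ by the minimizer of $\Delta(\cdot,X)$ over $\mathcal K_{t,j}$.
2. Compute $m=\sum_{i<j}X_{i,n+j}\,\phi_i\,/\,(kX_{n+j,n+j})$ and $f_{t,j}=\Pi(m)$.
3. Receive $\phi_j$ and put
$$r=\phi_j-f_{t,j},\qquad a=\sum_{i<j}\langle\phi_i,r\rangle e_i-k\langle m,r\rangle e,\qquad q=a^\top Xa .$$
4. If $d_j<\lambda$, $q\le q_0$ and $\eta\|a\|\le1/7$, *accept* the audit and set $X\leftarrow\exp(\ln X+L)$, where
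$$L=\eta(ea^\top+ae^\top)-4\eta^2\|a\|^2ee^\top .$$
5. Increase $d_j$ by $\min(1,q/q_0)$.

Then finish the period.

6. Publish $P_t=f_{t,j}$, with $j$ drawn in proportion to $w_j$.
7. Receive $\phi_{n+1}$. Multiply each $w_j$ by $1-\zeta_{t,j}+\zeta_{t,j}^2/2$, where $\zeta_{t,j}=(\|f_{t,j}\|^2-2\langle f_{t,j},\phi_{n+1}\rangle)/\sqrt T$.

The set $\mathcal K_{t,j}$ contains a small positive multiple of $I$, so the minimizer in step 1 is positive definite. A period takes $n$ queries, $n$ convex programs and matrix updates of order $2n$, and $\operatorname{poly}(n,D)$ further operations. As in [9], we treat these numerical steps as exact.

### 4.1 Theoretical Analysis

A single inequality bounds both the damage caused by malicious sensors and the information lost by limiting honest ones.

**Theorem 1. (Limited Total Error)** *Assume (1), $c_t\in\mathcal F$ and $h\ge2k$. For every strategy of the malicious sensors, PAIL satisfies*

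$$\sum_{t=1}^T\mathbb E\|P_t-c_t\|^2\ \le\ \sum_{t=1}^T\mathbb E\,\xi_t+100\,\lambda\Big(1+4\sqrt{D\lambda/k}\Big)\sqrt{\frac{nT}{k}} .$$

*Proof.* Put $R=\sqrt{TW}/k$, so that the last term is $100\lambda R$. Since $n\ge2k$, we have

$$nD\le W,\qquad B^2\le W/2,\qquad R\ge\sqrt{2T},\qquad \lambda\ge\ln 12 .$$

Let $V$ consist of the $k$ honest sensors that follow $A$. Let $u=(\mathbf 1_A,\mathbf 1_V)\in\mathbb R^{2n}$ and $U=uu^\top$. We follow the potential $\Delta(U,X)\ge0$, whose initial value is $2k\ln(2n)$.

*Step 1: the effect of one accepted audit.* The definition of $m$ gives $a^\top Xe=0$. Put $b=4\eta^2\|a\|^2\le4/49$. Then $\operatorname{tr}(XL)=-b\,e^\top Xe$. Splitting $L$ into its three terms gives

$$\operatorname{tr}(XL^2)=\|LX^{1/2}\|_F^2\le3\eta^2q+\big(\tfrac34b+3b^2\big)e^\top Xe\le 3\eta^2q+b\,e^\top Xe .$$

Also $\|L\|\le1$, so $\exp L\preceq I+L+L^2$. The Golden–Thompson inequality, $\operatorname{tr}\exp(\ln X+L)\le\operatorname{tr}(X\exp L)$, now shows that the trace of $X$ grows by at most $3\eta^2q$. Hence the potential grows by at most

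$$3\eta^2q-u^\top Lu .$$

If $j\notin V$, then $u^\top e=0$, so $u^\top Lu=0$ whatever sensor $j$ reports. If $j\in V$, then all of $A$ precedes $j$, and

$$u^\top Lu=2\eta kG-4\eta^2\|a\|^2,\qquad G=\langle\bar\phi_t-m,\,r\rangle .$$

*Step 2: summing over audits.* Call step $(t,j)$ *regular* if $\|\sum_{i\in A,\,i<j}\phi_{t,i}\|\le B$ and the same bound held at all earlier steps. At a regular step, $U\in\mathcal K_{t,j}$. By the Pythagorean inequality for Bregman projections, the projection then does not increase the potential.

By the debt rule, the values of $q$ in the accepted audits of any one sensor sum to at most $(\lambda+1)q_0$.

Let $E$ be the indicator that a step is regular and begins with $d_j<\lambda$. It is determined before $\phi_j$ arrives. Let $J$ be the indicator that $q\le q_0$ and $\eta\|a\|\le1/7$. The regular steps form an initial segment of the run. Summing over them, and using $nq_0=5TkW$, gives

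$$\sum_t\sum_{j\in V}EJ\,\big(2\eta kG-4\eta^2\|a\|^2\big)\le2k\ln(2n)+15\eta^2(\lambda+1)TkW. \tag{5}$$

*Step 3: honest audits are rarely refused.* Fix $j\in V$, and let $\mathbb E'$ denote expectation given everything before $\phi_j$. By (1) and $\|c_t-f_{t,j}\|\le2$, we have $\mathbb E'rr^\top\preceq5I$.

Write $a=g-se$, where $g$ is the supplier part of $a$. Since $a^\top Xe=0$,

$$q=g^\top Xg-s^2e^\top Xe\le r^\top Cr,\qquad C=\sum_{i,i'<j}X_{ii'}\phi_i\phi_{i'}^\top\succeq0 .$$

The constraints (4) give $\operatorname{tr}C\le B^2$ and $k\|m\|\le B$, regardless of what the suppliers sent. Therefore

$$\mathbb E'q\le5B^2=q_0/T,\qquad \mathbb E'\|a\|^2\le5(nD+B^2)\le7.5\,W. \tag{6}$$

By Markov's inequality, $\mathbb E'(1-J)\le1/T+49\cdot7.5\,\eta^2W\le2/T$.

The increments of $d_j$ lie in $[0,1]$ and have conditional means at most $1/T$. Since $\exp(x)\le1+1.72x$ on $[0,1]$, the final debt satisfies $\mathbb E\exp(d_j)<6$. It therefore reaches $\lambda$ with probability at most $1/T$.

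For regularity we use Pinelis's inequality [13, Theorem 3.5]. A Hilbert-space martingale that starts at zero and has $k$ increments of norm at most $\ell$ reaches norm $x$ with probability at most $2\exp(-x^2/(2k\ell^2))$. Apply it to the increments $\phi_{t,i}-c_t$ for $i\in A$, with $\ell=2\sqrt D$ and $x=B-k$. Some step is then irregular with probability at most $2T\exp(-2\lambda)\le1/T$. Altogether,

$$\Pr(E=0)\le2/T\quad\text{at every step with }j\in V. \tag{7}$$

*Step 4: a bad map yields a large audit.* Take expectations in (5), use (6), and divide by $2\eta k^2$:

$$\frac1k\sum_t\sum_{j\in V}\mathbb E[EJG]\le\Big(20\ln(2n)+\frac{7.5(\lambda+1)+15}{20}\Big)R\le21\lambda R .$$

When $E=1$, we have $\|\bar\phi_t-m\|\le2B/k$, so $\mathbb E'G^2\le10W/k^2$. By the Cauchy–Schwarz inequality, $|\mathbb E'[(1-J)G]|\le\sqrt{20}\,R/T$. Since $\sqrt{20}\le2\lambda$,

$$\frac1k\sum_t\sum_{j\in V}\mathbb E[EG]\le23\lambda R .$$

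On the other hand, write $f=f_{t,j}$. Then (1) and (2) give

$$\mathbb E'G=\langle m-c_t,f-c_t\rangle-\langle\bar\phi_t-c_t,f-c_t\rangle\ge\tfrac14\big(\|f-c_t\|^2-\xi_t\big).$$

Errors are at most $4$ and $\xi_t\ge0$. Together with (7), this yields

$$\frac1k\sum_{j\in V}\sum_t\mathbb E\|f_{t,j}-c_t\|^2\le\sum_t\mathbb E\,\xi_t+92\lambda R+8. \tag{8}$$

*Step 5: choosing an auditor.* For every real $\zeta$,

$$-\zeta-\zeta^2/2\le\ln(1-\zeta+\zeta^2/2)\le-\zeta+\zeta^2/2 .$$

The left inequality follows from $(1-\zeta+\zeta^2/2)(1+\zeta+\zeta^2/2)\ge1$. Let $p_{t,j}$ be the publication probabilities. Bound the logarithm of the final total weight from above period by period, and from below by Jensen's inequality over $V$. The result is

$$\sum_{t,j}p_{t,j}\big(\zeta_{t,j}-\tfrac12\zeta_{t,j}^2\big)\le\ln\frac nk+\frac1k\sum_{j\in V}\sum_t\big(\zeta_{t,j}+\tfrac12\zeta_{t,j}^2\big).$$

Given the past, $\sqrt T\zeta_{t,j}$ has mean $\|f_{t,j}-c_t\|^2-\|c_t\|^2\in[-1,3]$ and variance at most $4$. Its second moment is thus at most $13$. So the expected total error of the published maps exceeds the left side of (8) by at most $(\ln n+13)\sqrt T\le5\lambda R$. Finally, $8\le3\lambda R$. □

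If $h\ge n/4$ and $D\ge n$, we may take $k=\lfloor n/8\rfloor$. The average excess over the benchmark is then at most $\varepsilon$ as soon as $T$ exceeds a constant multiple of $\lambda^3D/(n\varepsilon^2)$. In a large crowd, this happens before most sensors have met the trusted sensor even once.

The next theorem shows that this start-up time cannot be improved by more than $O(\lambda^3)$ without exponentially many queries. It places no limit on other computation.

**Theorem 2. (Query Complexity)** *There is an absolute constant $\kappa>0$ with the following property. Let $0<\varepsilon\le\kappa$, $2\le n\le D\le e^{\kappa\varepsilon n}$ and $T=\lfloor D/(32n\varepsilon^2)\rfloor$. For every randomized system that makes at most $e^{\kappa\varepsilon n}$ queries in total, there is an instance of the site model such that:*

- *$h\ge n/4$, and $\mathbb E\,\xi_t\le\varepsilon/10$ for $k=\lfloor n/8\rfloor$;*
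- *$\mathbb E\|P_t-c_t\|^2\ge\varepsilon$ in every period $t\le T$.*

*Proof.* Take $\kappa=10^{-5}$, $\Lambda=\kappa\varepsilon n$ and $\theta=\sqrt{2\varepsilon}$. The hypotheses force $n>10^9$ and $\varepsilon\ge1/n$. Hence $T\le D^2\le e^{2\Lambda}$.

*The instance.* We first choose decoy fields that form a net in the sense of [8]. Halfspaces cut at most $2^{D^2+1}$ distinct subsets from $\{\pm1\}^D$ [5]. Let $\gamma=e^{-22\Lambda}$. By a union bound, some set $N$ of at most $\lceil(D^2+1)/\gamma\rceil$ sign vectors meets every such subset of density at least $\gamma$. Thus, for every $m$ and a uniform sign vector $\sigma$,

$$\Pr\Big(\langle m,\sigma\rangle>\max_{\nu\in N}\langle m,\nu\rangle\Big)\le\gamma. \tag{9}$$

Draw $\sigma_1,\dots,\sigma_T\in\{\pm1\}^D$ and signs $s_1,\dots,s_n$, all uniformly and independently. Put $s_{n+1}=1$ and

$$c_t=\frac{\theta\sigma_t}{\sqrt D},\qquad \mathcal F=\frac{\theta}{\sqrt D}\big(N\cup\{\sigma_1,\dots,\sigma_T\}\big).$$

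Sensor $i$ reports a uniform site $x$ and a sign $y$ with mean $\theta s_i\sigma_t(x)$. It is honest when $s_i=1$.

All points of $\mathcal F$ have equal norm, so $\Pi$ maximizes an inner product. It breaks ties by a fixed rule that prefers decoys. Since $|\mathcal F|\le e^{25\Lambda}$, (3) gives $\mathbb E\,\xi_t\le\varepsilon/10$ whenever $h\ge n/4$.

*The reports reveal little about any one field.* Fix $t$. Let $\mathbb P$ be the joint law of $\sigma_t$ and the reports of all $T$ periods. Let $\mathbb Q$ be the law under which these are all uniform and independent.

To compute the second moment of the likelihood ratio, take an independent copy $(s',\sigma')$ of the hidden variables, except that $\sigma'_t=\sigma_t$. Put $S=\sum_{i\le n+1}s_is_i'$ and $o_\tau=\langle\sigma_\tau,\sigma'_\tau\rangle/D$. Then

$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\mathbb E\prod_{\tau,i}(1+\theta^2s_is_i'o_\tau)\le\mathbb E\exp\Big(\theta^2S\sum_\tau o_\tau\Big)\le\mathbb E\exp\Big(\theta^2S+\frac{T\theta^4S^2}{2D}\Big).$$

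We have $\theta^2S\le4\theta^4n+S^2/(16n)$ and $T\theta^4/(2D)\le1/(16n)$. Also $S=1+S_0$, where $S_0$ is a sum of $n$ independent signs, and $\mathbb E\,e^{S_0^2/(4n)}\le\sqrt2$. So the second moment is at most $2e^{4\theta^4n}\le2e^{16\Lambda}$. By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies

$$\mathbb P(\mathcal E)\le\sqrt{2e^{16\Lambda}\,\mathbb Q(\mathcal E)}. \tag{10}$$

This remains true when the system's independent coins are included.

*The black box returns only decoys.* Simulate the system on the same reports, answering its queries from the decoys alone. The simulated queries and maps depend only on the reports and the coins. Let $\mathcal E_t$ be the event that one of the following occurs:

- $\sigma_t$ strictly beats all decoys on some simulated query;
- the simulated map of period $t$ has $\langle P_t,c_t\rangle>\frac12\|P_t\|\|c_t\|$.

By (9) and Hoeffding's inequality, $\mathbb Q(\mathcal E_t)\le e^\Lambda\gamma+e^{-D/8}\le2e^{-21\Lambda}$. By (10), some $\mathcal E_t$ occurs with probability at most $2Te^{-5\Lambda/2}\le2/\sqrt n$.

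If no $\mathcal E_t$ occurs, the real and simulated runs coincide, and every error is at least $\frac34\theta^2=\frac32\varepsilon$. Also $\Pr(h<n/4)\le e^{-n/8}$. Hence, for some fixed $(s,\sigma)$ with $h\ge n/4$, all errors are at least $\frac32\varepsilon$ with probability at least $2/3$. □

## 5. UNLIMITED QUERIES

We now show that the start-up time of Theorem 2 comes from the limit on queries.

In this section, reports $z_{t,j}$ lie in an arbitrary space. Given the past, every honest or trusted report of period $t$ has the same law $\mu_t$, which is chosen arbitrarily at the start of the period. The model $\mathcal M$ is any function from reports to a convex set of maps, and it may be misspecified. We write $\mathcal M_t(A)$ for its output on the reports of a set $A$ in period $t$.

The loss $\ell(P,z)$ is bounded and $\beta$-exp-concave, meaning that $e^{-\beta\ell(P,z)}$ is concave in $P$. For the squared error $(P(x)-y)^2$ on $[-1,1]$, one can take $\beta=1/8$. With $A$ the first $k\le h$ honest sensors, define

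$$\mathrm{Reg}_k=\mathbb E\sum_{t=1}^T\big[\ell(P_t,z_{t,n+1})-\ell(\mathcal M_t(A),z_{t,n+1})\big],\qquad v=h-k+1,\qquad\Gamma=\frac{h+1}{v}.$$

The number $v$ counts the spare honest sensors together with the trusted one.

**Algorithm 2.** A *panel* is a pair $(A',V')$ of subsets of $\{1,\dots,n+1\}$ in which $V'$ is nonempty and all of $A'$ precedes all of $V'$. Its initial reputation is $3^{-s}/\binom{n+1}{s}$, where $s=|A'|+|V'|$.

1. Before sensor $j\le n+1$ reports, let $P_{t,j}$ be the reputation-weighted mean of $\mathcal M_t(A')$ over the panels with $j\in V'$.
2. After it reports, multiply the reputation of each such panel by $\exp\big(\beta[\ell(P_{t,j},z_{t,j})-\ell(\mathcal M_t(A'),z_{t,j})]\big)$.
3. Just before the trusted report, publish the mean of the maps $P_{t,j}$, with weights proportional to $\exp\big(-\beta\sum_{\tau<t}\ell(P_{\tau,j},z_{\tau,n+1})\big)$.

**Theorem 3. (Bounded Regret)** *For every model, attack, $T$ and $1\le k\le h$, Algorithm 2 has $\mathrm{Reg}_k\le(2\Gamma/\beta)\ln(9n/h)$.*

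*Proof.* The initial reputations sum to at most $\sum_s s3^{-s}<1$. By exp-concavity, no update increases their sum. Let $V=(H\setminus A)\cup\{n+1\}$, so that $|V|=v$. The reputation of the panel $(A,V)$ stays below one, and therefore

$$\beta\sum_t\sum_{j\in V}\big[\ell(P_{t,j},z_{t,j})-\ell(\mathcal M_t(A),z_{t,j})\big]\le\ln\Big[3^{h+1}\binom{n+1}{h+1}\Big]\le(h+1)\ln\frac{9n}h .$$

Both maps in each term are determined before $z_{t,j}$. Replacing $z_{t,j}$ by $z_{t,n+1}$ therefore preserves the expectation. On average over $j\in V$, the sequence $(P_{t,j})_t$ thus has regret at most $(\Gamma/\beta)\ln(9n/h)$.

Let $L_j$ be the total loss of this sequence on the trusted reports. By exp-concavity and then Jensen's inequality, the published maps have total loss at most

$$-\frac1\beta\ln\Big(\frac1{n+1}\sum_je^{-\beta L_j}\Big)\le\frac1v\sum_{j\in V}L_j+\frac1\beta\ln\frac{n+1}v .$$

Finally, $\ln\frac{n+1}{v}\le\ln\frac nh+\ln\Gamma\le\Gamma\ln\frac{9n}{h}$. □

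On the instances of Theorem 2, with $\mathcal M$ the least-squares fit, this regret is an absolute constant. So $O(1/\varepsilon)$ periods suffice there, for every $D$. The next theorem shows that the factor $\Gamma$ is necessary.

**Theorem 4. (Value of Spare Sensors)** *Let $1\le k\le h\le n/2$. There is a known model $\mathcal M$ such that, under squared error, every system has*

$$\mathrm{Reg}_k\ge\tfrac1{400}\min\{T,\ \Gamma\ln(n/h)\}$$

*on some instance.*

*Proof.* Put $\alpha=h/n$.

*Case $\Gamma<200$.* Use one site, and let $\mathcal M$ return its first input value. Let $b=\lfloor\log_2(1/\alpha)\rfloor\ge\frac12\ln(1/\alpha)$. Form $2^b$ groups of $h$ sensors, labelled by the sign strings of length $b$. In period $t\le b$, each group reports the $t$-th sign of its label. All other crowd reports are $+1$.

Choose the honest group uniformly. In each period $t\le b$, the trusted value is then a fresh uniform sign, so the center's expected loss is at least $1$. The benchmark always has loss zero. This proves the claim in this case.

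*Case $\Gamma\ge200$.* Here $h\ge199$ and $k\ge0.995h$. The sites are the points of $\mathbb F_2^k$. Each period has an independent, uniformly random parity field $x\mapsto(-1)^{\omega\cdot x}$. Honest and trusted sensors measure it exactly at uniform sites. The other sensors report uniform sites and signs. The set $H$ is uniform among sets of size $h$.

At a site in the span of its input sites, $\mathcal M$ predicts the value implied by its inputs, using any fixed rule if they conflict. Elsewhere it predicts $0$. A site outside the span is separated from it by a nonzero parity. So the benchmark's expected loss per period is at most $(2^k-1)2^{-k-1}<1/2$.

Let $\mathbb Q$ be the uniform law on reports. For a set $Y$ of sensors, write $x_Y=\sum_{i\in Y}x_i$ and $y_Y=\prod_{i\in Y}y_i$. Given $H$, the reports of one period have density

$$p_H=\sum_{Y\subseteq H\cup\{n+1\}}y_Y\,\mathbf 1[x_Y=0]$$

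with respect to $\mathbb Q$. The coefficient of $y_{n+1}$ in this sum is $g_H=\sum_{Y\subseteq H}y_Y\mathbf 1[x_Y=x_{n+1}]$. Since the $y_Y$ are orthonormal,

$$\mathbb E_{\mathbb Q}[p_Hp_{H'}]\le1+2^v\le4^v,\qquad \mathbb E_{\mathbb Q}[g_Hg_{H'}]=2^{|H\cap H'|-k}. \tag{11}$$

Let $\pi$ be the posterior law of $H$ after $t-1$ periods. Let $M$ be the posterior mean of the trusted value in period $t$, given its site and all earlier reports. The center's expected loss in that period is at least $1-\mathbb E M^2\ge1-\mathbb E|M|$. Since $M=\sum\pi(H)g_H/\sum\pi(H)p_H$, (11) and the Cauchy–Schwarz inequality give

$$(\mathbb E|M|)^2=\Big(\mathbb E\,\mathbb E_{\mathbb Q}\Big|\sum_H\pi(H)g_H\Big|\Big)^2\le\mathbb E\,2^{|H\cap H'|-k}, \tag{12}$$

where $H$ and $H'$ are independent samples from $\pi$.

Call two sets *close* if they share more than $3h/4$ sensors. By Hoeffding's bound for sampling without replacement [10], two samples from the prior are close with probability at most $\exp(-h\,\mathrm{KL}(\frac34\|\alpha))\le\alpha^{h/6}$. For the last inequality, check $\alpha=1/2$, and note that the divergence has derivative at least $1/2$ in $\ln(1/\alpha)$ when $\alpha\le1/2$.

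Let $\bar p$ be the density of the first $t-1$ periods, averaged over $H$. For any $\delta>0$, the event $\bar p<\delta$ has probability at most $\delta$. On its complement, apply Bayes' rule and the first part of (11). Two samples from the posterior are then close with probability at most

$$\delta+\alpha^{h/6}4^{v(t-1)}/\delta .$$

Optimizing $\delta$ and substituting in (12) gives

$$(\mathbb E|M|)^2\le2^{3h/4-k}+2^{vt}\alpha^{h/12}.$$

For $t\le T_0=\lfloor h\ln(1/\alpha)/(24v)\rfloor$, the right side is at most $2^{-48}+2^{-8}<1/16$. Each such period therefore contributes regret at least $1/4$. Moreover, $T_0\ge\Gamma\ln(1/\alpha)/100$.

After period $T_0$, let every report be $(0,+1)$, so that the benchmark has loss zero. Averaging over $H$ gives the required instance. □

## 6. CONCLUSION

When honest sensors are mobile, a center can guarantee the quality of the maps it publishes against a malicious majority, with one trusted measurement per period. For a constant honest fraction, the start-up time of a system with subexponentially many queries is governed by how often crowd sensors meet each other. With unlimited queries, the regret is governed by the honest fraction and the share of spare honest sensors.

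The results have limits. They do not cover fixed sensors or attackers who foresee honest reports. PAIL needs the field to lie in the model class, and it matches the standard bound on the honest-only error rather than that error itself. Its optimal dependence on the honest fraction remains open. We have not optimized the constants or run experiments.
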